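# Matroid Intersection Problems with One Quadratic Monomial in the Objective: An Excluded Minor Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the polytope of common independent sets of two matroids after the linearization of one quadratic monomial. If neither matroid has the diamond (the graphic matroid of $K_4$ minus an edge) as a minor, we give a complete description by non-negativity, rank, linearization and parity inequalities. This extends Walter's description for bipartite matchings. The condition is sharp for classes closed under minors and direct sums. If one class contains the diamond and the other a parallel pair, then every vector of positive integers occurs, up to scaling, among the coefficients of a facet. For common bases we prove the corresponding dichotomy between linear and exponential coefficients, with the excluded minors $M(K_4)$, $W^3$ and $Q_6$. Finally, every positive integer vector also occurs in this way for branchings in complete digraphs, unless the monomial vanishes on all branchings. Under the same assumption, the membership problem for branchings contains the directed two-commodity flow problem.

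**Keywords:** Polynomial 0-1 Programming, Matroid Intersection, Complete Description, Excluded Minors, Branchings

**MSC2010:** 90C57, 90C27, 05B35

## 1 Introduction

A tractable combinatorial optimization problem often stays tractable when one quadratic monomial is added to its objective. Buchheim and Klein [BK14, Kle14] proposed to describe the resulting linearized polytope and to use its facets as cutting planes for general quadratic objectives. Complete descriptions are known for spanning trees and forests [BK14, FF13]. Fischer, Fischer and McCormick extended them to a single arbitrary matroid, first for nested monomials [FFM17a] and then for all monomials on a given set of variables [FFM17b].

Much less is known for two matroids. Walter [Wal16] proved Klein's conjectured description for bipartite matchings, where both matroids are partition matroids. For inequalities for general matchings see [HKL15]. In [FFM17b, Section 5] the extension to matroid intersection is left for future work. As a sign of its difficulty, that paper gives a facet with a coefficient two for branchings on four nodes.

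We determine how far such a description extends. Consider two classes of matroids that are closed under minors and direct sums and that both contain the parallel pair $U_{1,2}$. One matroid on five elements, the *diamond*, decides between two cases.

- If neither class contains the diamond, one explicit family of *parity inequalities* completes the standard linearization. The coefficients are integers bounded by the number $n$ of elements.
- Otherwise the polytopes are *universal*. Every vector of positive integers appears, up to scaling, in a facet of an instance whose size is linear in the encoding length of the vector. In particular, coefficients of size $2^{\Omega(n)}$ are needed.

For common bases the boundary is given by three matroids on six elements. We also prove that the branching polytopes considered in [FFM17b] are universal, so the coefficient two found there grows exponentially with the number of nodes. Any exact separation algorithm for them solves directed two-commodity flow problems, to which general linear programming reduces [Ita78, DKZ22]. These statements concern the original variables and the one linearization variable. The optimization problems remain solvable in polynomial time.

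Several ingredients have predecessors. The parity inequalities generalize those of [Kle14, Wal16] and are $\{0,\frac12\}$-cuts in the sense of [CF96]. Encoding linear systems by additions is a standard step, used in [Ita78] and in the universality theorem of De Loera and Onn [DLO06]. The planar distance in our branching construction appears in the work of Hirai and Koichi [HK11] on directed multiflows. The tree-like structure of bipartite distance-hereditary graphs [BM86, ACF15] underlies the description for bases.

Section 1.1 collects the required matroid theory. Section 2 introduces the polytopes and the parity inequalities, and Section 3 proves the complete descriptions. Section 4 contains the universality results and the dichotomy, with branchings treated in Section 4.1. Open questions follow in Section 5. Two technical proofs are in the Appendix.

### 1.1 Preliminaries

We use the terminology of [Oxl92]. Let $M_1,M_2$ be loopless matroids on a set $E$, $|E|=n$, with rank functions $r_1,r_2$. We write $\chi^T$ for the characteristic vector of $T$ and $x(T)=\sum_{j\in T}x_j$. Let $P_I$ and $P_B$ be the convex hulls of the common independent sets and of the common bases.

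**Theorem 1** (Edmonds [Edm70], see also [Sch03, Chapter 41]). *The polytope $P_I$ is described by*

$$x\ge0,\qquad x(T)\le r_k(T),\qquad T\subseteq E,\ k=1,2, \tag{1}$$

*and $P_B$ is described by*

$$r_k(E)-r_k(E\setminus T)\le x(T)\le r_k(T),\qquad T\subseteq E,\ k=1,2. \tag{2}$$

*Moreover, the characteristic vectors of the members of two laminar families form a totally unimodular matrix.*

Let $S$ be independent in a matroid. For $j\in\mathrm{cl}(S)\setminus S$ we denote by $C_j\subseteq S$ the set for which $C_j+j$ is a circuit.

The *diamond* is the graphic matroid of $K_4$ minus an edge. It has rank three and consists of two triangles that share a *middle element*. Its independence polytope is given by $0\le x\le1$ and the rank inequalities of the two triangles and of the ground set.

Add a sixth point, in rank three, that lies on neither of the two lines. The new point lies on zero, one or two three-point lines, none of which contains the middle element. The resulting matroids are $Q_6$, the whirl $W^3$ and $M(K_4)$, respectively.

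## 2 Matroid Intersection Problems with One Quadratic Monomial

Let $P\subseteq[0,1]^E$ be a 0-1 polytope and fix distinct $e,f\in E$. We consider

$$\text{maximize}\ \{c^Tx+\bar c\,x_ex_f : x\in P\cap\{0,1\}^E\} \tag{OPT}$$

and the linearized polytope

$$\hat P=\operatorname{conv}\{(x,y): x\in P\cap\{0,1\}^E,\ y=x_ex_f\}.$$

**Remark 2.** For $P_I$ and $P_B$, fixing $x_e$ and $x_f$ reduces (OPT) to four weighted matroid intersection problems. Hence one can separate over $\hat P$ in polynomial time with the ellipsoid method [GLS93].

Suppose that $P=\{x:\sigma_i(x)\ge0,\ i\in J\}$, where $\sigma_i(x)=b_i-a_i^Tx$ has integral data.

**Definition 3.** A set $K\subseteq J$ is a *parity set* if the vector $\sum_{i\in K}a_i$ is odd exactly in the components $e$ and $f$. The *linearization constraints* and the *parity inequalities* are

$$0\le y,\qquad y\le x_e,\qquad y\le x_f,\qquad x_e+x_f-y\le1, \tag{3}$$

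$$\sum_{i\in K}\sigma_i(x)\ge x_e+x_f-2y,\qquad K\text{ a parity set},\ b(K)\text{ even}, \tag{4}$$

$$\sum_{i\in K}\sigma_i(x)\ge 1-x_e-x_f+2y,\qquad K\text{ a parity set},\ b(K)\text{ odd}. \tag{5}$$

**Lemma 4.** *Inequalities (3)–(5) are valid for $\hat P$.*

*Proof.* This is clear for (3). At a vertex of $\hat P$, the left-hand side of (4) or (5) is a non-negative integer congruent to $b(K)+x_e+x_f$ modulo two. The right-hand side is the member of $\{0,1\}$ with this parity. □

**Example 5.** For matchings in a bipartite graph, take a node set $U$ with $e,f\in\delta(U)$. Let $K$ consist of the degree constraints of $U$ and the non-negativity constraints of $\delta(U)\setminus\{e,f\}$. For odd and even $|U|$, respectively, we obtain

$$x(E[U])+y\le\tfrac12(|U|-1),\qquad x(E[U])+x_e+x_f-y\le\tfrac12|U|.$$

These are the two types of inequalities in [Wal16].

## 3 Complete Description of $\hat P_I$ and $\hat P_B$

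Our first main result gives conditions under which no further inequalities are needed.

**Theorem 6.**

1. *If neither $M_1$ nor $M_2$ has a diamond minor, then (1) and (3)–(5) completely describe $\hat P_I$.*
2. *If neither $M_1$ nor $M_2$ has $M(K_4)$, $W^3$ or $Q_6$ as a minor, then (2) and (3)–(5) completely describe $\hat P_B$.*

*In both cases it suffices to use inequalities that, after scaling, have integral coefficients of absolute value at most $n$ for all variables.*

The proof uses a condition on the constraints at a single vertex.

**Definition 7.** The system $\sigma_i\ge0$, $i\in J$, is *locally unimodular* if for each vertex $v$ of $P$ there is a set $J_v\subseteq J$ of constraints tight at $v$ such that

- the rows $a_i$, $i\in J_v$, form a totally unimodular matrix, and
- every $\sigma_j$ with $\sigma_j(v)=0$ is a non-negative combination of the $\sigma_i$, $i\in J_v$.

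**Lemma 8.** *Let a 0-1 polytope $P$ be given by a locally unimodular system. Then this system and (3)–(5) describe $\hat P$. Only parity sets contained in some $J_v$ are needed.*

*Proof.* Let $(\bar x,\bar y)$ satisfy these inequalities, so that $\bar x\in P$. We treat the two pairs

$$(\ell,\Lambda)=(x_e-x_f,\ x_e+x_f-2y),\qquad(\ell,\Lambda)=(x_e+x_f-1,\ 1-x_e-x_f+2y)$$

together. In both cases $\Lambda=|\ell|$ at the vertices of $\hat P$. Let $h$ be the maximum of $\Lambda(\bar x,y)$ over the interval $\{y:(\bar x,y)\in\hat P\}$. If $\Lambda(\bar x,\bar y)\le h$ for both pairs, then $\bar y$ lies in this interval and we are done.

With $v$ ranging over the vertices of $P$,

$$h=\max\Big\{\sum_vp_v|\ell(v)| : p\ge0,\ \sum_vp_v=1,\ \sum_vp_vv=\bar x\Big\}.$$

Let $p$ be optimal. If $\ell(v)\ne0$ whenever $p_v>0$, then $h=1$, and (3) gives $\Lambda(\bar x,\bar y)\le1$. So assume that some vertex $v$ has $p_v>0$ and $\ell(v)=0$.

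By duality there is an affine function $\phi$ with $\phi(\bar x)=h$ and $\phi\ge|\ell|$ at all vertices. Complementary slackness gives $\phi(v)=0$. The functions $(\phi\pm\ell)/2$ are therefore non-negative on $P$ and vanish at $v$. By Farkas' lemma and Definition 7,

$$\tfrac12(\phi\pm\ell)=\sum_{i\in J_v}\mu_i^\pm\sigma_i\qquad\text{for some }\mu^+,\mu^-\ge0.$$

Hence the linear program

$$\min\Big\{\sum_{i\in J_v}(\mu_i^++\mu_i^-)\sigma_i(\bar x) : \sum_{i\in J_v}(\mu_i^+-\mu_i^-)\sigma_i=\ell,\ \ \mu^\pm\ge0\Big\} \tag{6}$$

has a value between $0$ and $h$.

Both sides of the identity in (6) vanish at $v$. It thus suffices to compare their linear parts, and the equation for the constant term can be dropped. The remaining system is totally unimodular with an integral right-hand side, so (6) has an integral optimal solution.

For this solution let $K$ consist of all $i$ for which $\mu_i^+-\mu_i^-$ is odd. Then $\sum_{i\in K}\sigma_i\equiv\ell\pmod 2$ in every coefficient, including the constant. So $K$ is a parity set whose inequality has the right-hand side $\Lambda$, and

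$$\Lambda(\bar x,\bar y)\le\sum_{i\in K}\sigma_i(\bar x)\le h.\qquad\square$$

Next we derive local unimodularity from the excluded minors.

**Lemma 9.** *If neither matroid has a diamond minor, then (1) is locally unimodular. Each $J_v$ can be chosen to consist of non-negativity constraints and the rank inequalities of two laminar families.*

*Proof.* Let $S$ be a common independent set and consider one of the matroids, with rank function $r$. We claim that

$$\mathcal C=\{C_j:j\in\mathrm{cl}(S)\setminus S\}\cup\{\{i\}:i\in S\}$$

is laminar. Otherwise there are $j,k$ and elements $a\in C_j\setminus C_k$, $b\in C_k\setminus C_j$ and $c\in C_j\cap C_k$. Contract $S\setminus\{a,b,c\}$ and restrict to $\{a,b,c,j,k\}$. This minor has the basis $\{a,b,c\}$ and the circuits $\{a,c,j\}$ and $\{b,c,k\}$. It is a diamond, a contradiction.

For $C\subseteq S$ we have $\mathrm{cl}(C)=C\cup\{j:C_j\subseteq C\}$, and no $C_j$ is empty. So the sets $\mathrm{cl}(C)$, $C\in\mathcal C$, also form a laminar family. Their rank inequalities are tight at $\chi^S$.

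Now let $T$ be any set with $|S\cap T|=r(T)$. Then $T\subseteq\mathrm{cl}(S\cap T)$. The maximal members $C^1,\dots,C^t$ of $\mathcal C$ inside $S\cap T$ partition $S\cap T$. Their closures are disjoint, and the union $U$ of these closures satisfies $T\subseteq U$ and $U\cap S=T\cap S$. Thus

$$r(T)-x(T)=\sum_{i=1}^t\big(r(\mathrm{cl}(C^i))-x(\mathrm{cl}(C^i))\big)+x(U\setminus T).$$

We choose the two laminar families obtained from $M_1$ and $M_2$, together with $x_j\ge0$ for $j\notin S$. Adding singletons preserves laminarity, so Theorem 1 gives total unimodularity. □

The corresponding statement for bases is proved in the Appendix.

**Lemma 10.** *If neither matroid has $M(K_4)$, $W^3$ or $Q_6$ as a minor, then (2) is locally unimodular. Each $J_v$ can be chosen to consist of upper and lower bounds on $x(T)$ for the sets $T$ of two laminar families.*

*Proof (of Theorem 6).* Completeness follows from Lemmas 8–10. An element lies in at most $n$ sets of a laminar family. For $K\subseteq J_v$, the components of $\sum_{i\in K}a_i$ thus have absolute value at most $2n$. After collecting the terms in (4) or (5), the coefficients of all variables are even and have absolute value at most $2n+1$. It remains to divide by two. □

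**Remark 11.** Part 1 of Theorem 6 covers all pairs of laminar matroids, since these have no diamond minor [FO17]. Part 2 covers spanning arborescences in digraphs whose underlying graph has no $K_4$ minor. Lemma 8 also applies to every 0-1 polytope given by a totally unimodular system with integral right-hand side.

## 4 Universality in the Presence of an Excluded Minor

From now on let $\ell(x)=x_e+x_f-1$. Let $\mathcal V(P)$ be the polyhedron of all affine functions $g(x)=\beta-a^Tx$ for which $y\le g(x)$ is valid for $\hat P$. Since $x_ex_f=\max\{0,\ell(x)\}$ at 0-1 points,

$$g\in\mathcal V(P)\iff g\ge0\text{ and }g\ge\ell\text{ on }P. \tag{7}$$

We show that the faces of $\mathcal V(P)$ can encode an arbitrary non-empty polytope

$$Q=\{q\in[0,1]^m:Aq=b\}$$

with integral $A$ and $b$. Its *length* $L$ is $m$ plus the total number of binary digits of the non-zero entries of $A$ and $b$.

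**Definition 12.** A family of triples $(P,e,f)$ is *universal* if for every such $Q$ there are a member of size $O(L)$, a face $\Phi$ of $\mathcal V(P)$, vectors $d^1,\dots,d^m\in\{0,\pm1\}^E$ and a number $\gamma>0$ with

$$\{(a^Td^1,\dots,a^Td^m):\beta-a^Tx\in\Phi\}=\gamma Q.$$

It is *strongly universal* if the $d^j$ can be chosen as unit vectors. The size is $|E|$ for matroids and the number of nodes for digraphs.

**Theorem 13.**

1. *The polytopes $P_I$ are strongly universal when $M_1$ ranges over direct sums of diamonds, $U_{1,3}$ and $U_{2,3}$, and $M_2$ over direct sums of $U_{1,2}$ and $U_{1,1}$.*
2. *Fix $M_0\in\{M(K_4),W^3,Q_6\}$. The polytopes $P_B$ are universal when $M_1$ ranges over direct sums of $M_0$, $U_{1,3}$ and $U_{2,3}$, and $M_2$ over direct sums of $U_{1,2}$.*

We first record what universality means for linear descriptions. An equation counts as two inequalities.

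**Lemma 14.** *Let a universal family and positive integers $\alpha_1,\dots,\alpha_m$ be given. For some member of size $O(\sum_j\log(1+\alpha_j))$, every finite complete description of $\hat P$ contains an inequality $a^Tx+\lambda y\le\beta$ for which $(a^Td^j)_{j\le m}$ is a positive multiple of $\alpha$. In particular, integral descriptions need coefficients that are exponential in the size.*

*Proof.* Let $Q$ be the point defined by $(\max_j\alpha_j)\,q_{m+1}=1$ and $q_j=\alpha_jq_{m+1}$ for $j\le m$. Take $\Phi$ as in Definition 12. The polyhedron $\mathcal V(P)$ is defined by one inequality for each vertex of $\hat P$. So there is a set $Y$ of vertices such that $\Phi$ consists of all $g\in\mathcal V(P)$ with $g(x)=y$ on $Y$.

Let $g\in\Phi$. By Farkas' lemma, $g(x)-y$ is a non-negative combination of the constant $1$ and of the slacks of the given description. Every slack with a positive multiplier vanishes on $Y$, and one of them has a negative coefficient of $y$. After scaling, it equals $g'(x)-y$ for some $g'\in\Phi$. This is the required inequality.

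For $\alpha=(1,2^t)$ the size is $O(t)$. If $a$ is integral, then $a^Td^2\ge2^t$, so some coefficient has absolute value at least $2^t/|E|$. □

In our strongly universal families, $\emptyset$, all singletons and $\{e,f\}$ are feasible. Hence $\hat P$ is full-dimensional, and Lemma 14 yields a facet that has a multiple of $\alpha$ among its coefficients.

An *addition system* has variables $z_1,\dots,z_N\ge0$, the equation $z_1=1$, and equations $z_i+z_j=z_k$ whose indices need not be distinct. The following standard fact is proved in the Appendix.

**Lemma 15.** *For every $Q$ there is an addition system with $O(L)$ variables and equations whose solution set $Z$ lies in $[0,1]^N$ and has a positive multiple of $Q$ as a coordinate projection.*

So it suffices to realize $\frac12Z$ as in Definition 12. For this purpose inequalities may be constructed on a face.

**Observation 16.** *Let $\theta$ be affine and non-negative on $P$. If $g(x)\ge x_ex_f$ at all vertices with $\theta(x)=0$, then $g+\lambda\theta\in\mathcal V(P)$ for all sufficiently large $\lambda$.*

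Indeed, $\theta$ is positive at each of the finitely many other vertices.

**The network.** Given an addition system, we define a digraph with the nodes $0,\pm1,\dots,\pm N$. Loops and parallel arcs are allowed, and each arc is red or blue. The *plain arcs* are

- the red arc $\varepsilon=(+1,-1)$ and the blue arc $\varepsilon'=(-1,+1)$,
- for each node $u\notin\{0,\pm1\}$, the red arcs $(-1,u),(u,+1)$ and the blue arcs $(+1,u),(u,-1)$.

In addition there are *gadgets* $(w,u,v)$. We use the gadget $(0,+i,-i)$ for each variable $z_i$ and the gadget $(+i,+k,-j)$ for each equation $z_i+z_j=z_k$. A gadget has four arcs of its own: the red arcs $wu$ and $v0$, and the blue arcs $wv$ and $u0$.

The arcs of each color form a strongly connected spanning subgraph. For the node $0$ this is due to the gadget $(0,+1,-1)$.

**The matroids for part 1.** A *cell* at a node consists of two new *side elements*. A *pair* is a summand $U_{1,2}$ of $M_2$.

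- A plain arc $\Gamma=(w,u)$ receives a pair $\{c_\Gamma,\bar c_\Gamma\}$, a cell at $w$ and a cell at $u$. In $M_1$, the cell at $w$ forms a $U_{1,3}$ with $\bar c_\Gamma$, and the cell at $u$ forms a $U_{2,3}$ with $c_\Gamma$.
- A gadget $\Gamma=(w,u,v)$ receives an element $c_\Gamma$ and cells at $u$ and $v$. These form a diamond of $M_1$ in which each of the two cells makes a triangle with $c_\Gamma$. If $w\ne0$, then $c_\Gamma$ is paired with a new element $\bar c_\Gamma$, which forms a $U_{1,3}$ with a new cell at $w$. If $w=0$, then $c_\Gamma$ is a coloop of $M_2$.
- At each node other than $0$, we order the cells cyclically as $\{p_1,p_1'\},\dots,\{p_t,p_t'\}$ and form the pairs $\{p_i',p_{i+1}\}$, with indices modulo $t$.

Finally, let $e=c_\varepsilon$ and $f=\bar c_{\varepsilon'}$. The number of elements is $O(L)$.

Each end of an arc at a node other than $0$ belongs to exactly one cell. We relate $x\in\mathbb R^E$ to a real vector $\varphi$ on the arcs by

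$$\begin{aligned}
x(T)&=1&&\text{for each pair }T,\\
1-x_{c_\Gamma}&=\varphi_\Gamma&&\text{for each plain arc }\Gamma,\\
1-x_{c_\Gamma}&=\varphi_{wu}+\varphi_{wv}&&\text{for each gadget }\Gamma=(w,u,v),\\
x(C)-1&=\text{inflow minus outflow of }\varphi\text{ at }C&&\text{for each cell }C.
\end{aligned} \tag{8}$$

Let $\theta$ be the sum of the slacks of the rank inequalities of all pairs and all summands $U_{1,3}$ and $U_{2,3}$. Let $F$ be the face of $P_I$ with $\theta=0$. Substitution shows that (8) implies $\theta(x)=0$ and

$$\ell(x)=\varphi_{\varepsilon'}-\varphi_\varepsilon. \tag{9}$$

Also under (8), the slacks of the triangle at $u$, of the triangle at $v$ and of the whole diamond of a gadget are

$$\sigma_u=\varphi_{wv}+\varphi_{u0},\qquad\sigma_v=\varphi_{wu}+\varphi_{v0},\qquad\sigma_\diamond=\varphi_{u0}+\varphi_{v0}. \tag{10}$$

In what follows, circulations may have negative entries.

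**Lemma 17.**

1. *For every $x\in F$ there is a circulation $\varphi$ satisfying (8).*
2. *There is an affine map $\varphi\mapsto x(\varphi)$ on the circulations that satisfies (8) and depends only on the right-hand sides of (8). It has $x(\varphi)\in F$ for all sufficiently small $\varphi\ge0$.*

*Proof.* The cells and the cyclic pairs at a node cover the same elements and are equal in number. So the first and last lines of (8) imply flow conservation at all nodes other than $0$, and hence also at $0$.

For part 1, define $\varphi$ on the plain arcs by (8). In a gadget, put $\varphi_{wv}=0$ and $\varphi_{wu}=1-x_{c_\Gamma}$, and determine $\varphi_{u0}$ and $\varphi_{v0}$ from the two cells of the diamond. The other cell equations hold because $x\in F$.

For part 2, put $x_{p_1}=\frac12$ at each node and solve the cell and pair equations in cyclic order. Flow conservation makes the last equation consistent. The other coordinates are given by (8). For small $\varphi\ge0$ the side elements have values close to $\frac12$, and all coordinates lie in $[0,1]$. The rank inequalities of the pairs and of the three-element summands are tight, and the slacks (10) are non-negative. Theorem 1 gives $x(\varphi)\in F$. □

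By (8), flow through a gadget can be moved from the path $w,v,0$ to the path $w,u,0$ without changing $x$. This will force one addition on the coefficients of an inequality.

*Proof (of Theorem 13).* For part 1, let $\Phi$ consist of all $g\in\mathcal V(P_I)$ with

$$\begin{aligned}
g(x(\varphi))&=0&&\text{for all circulations on the red arcs and all circulations on }\{\varepsilon,\varepsilon'\},\\
g(x(\varphi))&=\ell(x(\varphi))&&\text{for all circulations on the blue arcs.}
\end{aligned} \tag{11}$$

Each of these three subgraphs is strongly connected. Its circulation space is therefore the affine hull of its small non-negative circulations, for which $x(\varphi)\in P_I$. By (7), $\Phi$ is a face.

Let $\varphi^i$ be the unit circulation along $0,+i,0$ in the gadget $(0,+i,-i)$, and put $d^i=x(0)-x(\varphi^i)$. By (8), this is the unit vector of the middle element of that gadget. We prove that the vectors $(a^Td^i)_{i\le N}$ arising from $\Phi$ form $\frac12Z$.

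*Every member of $\Phi$ gives a solution.* Let $g=\beta-a^Tx\in\Phi$. Since $g(x(0))=0$, there are arc weights $\omega$ with $g(x(\varphi))=\omega^T\varphi$ for all circulations. By (11), $\omega$ is a difference of node potentials on the red arcs. We subtract this potential difference on all arcs, and so may assume that $\omega=0$ on the red arcs. The cycle $\{\varepsilon,\varepsilon'\}$ then gives $\omega_{\varepsilon'}=0$.

By (9) and (11), the vector $\omega-\chi^{\{\varepsilon'\}}$ is a potential difference on the blue arcs. Thus there is a potential $\mu$ with $\mu_0=0$ and

$$\mu_{+1}-\mu_{-1}=1,\qquad\omega_{(u,u')}=\mu_u-\mu_{u'}\quad\text{for all blue arcs }(u,u')\ne\varepsilon'.$$

In a gadget, consider the circulation with value $1$ on $wu,u0$ and value $-1$ on $wv,v0$. It is mapped to $x(0)$, so $\omega_{u0}=\omega_{wv}$. This means

$$\mu_w=\mu_u+\mu_v. \tag{12}$$

Put $z_i=2\mu_{+i}$. The gadgets of the variables give $\mu_{-i}=-\mu_{+i}$, and hence $z_1=1$. The other gadgets give the equations $z_i+z_j=z_k$. Furthermore,

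$$a^Td^i=g(x(\varphi^i))=\mu_{+i}=z_i/2.$$

This number is non-negative, because small positive multiples of $\varphi^i$ are mapped into $P_I$. So $z\in Z$.

*Every solution gives a member of $\Phi$.* For $z\in Z$, put $\mu_0=0$ and $\mu_{\pm i}=\pm z_i/2$. Then (12) holds. Define

$$g=\sum_{\substack{\Gamma=(u,u')\ne\varepsilon'\\ \text{plain, blue}}}(\mu_u-\mu_{u'})(1-x_{c_\Gamma})+\sum_{\text{gadgets}}\mu_u\sigma_u,$$

$$g'=\sum_{\substack{\Gamma=(u,u')\ne\varepsilon\\ \text{plain, red}}}(\mu_{u'}-\mu_u)(1-x_{c_\Gamma})+\sum_{\text{gadgets}}(-\mu_v)\sigma_v.$$

All multipliers are non-negative since $z\in[0,1]^N$. So $g,g'\ge0$ on $P_I$.

Let $x$ and $\varphi$ satisfy (8). By (10) and (12),

$$g(x)=\sum_{\text{blue }(u,u')\ne\varepsilon'}(\mu_u-\mu_{u'})\varphi_{(u,u')},\qquad g'(x)=\sum_{\text{red }(u,u')\ne\varepsilon}(\mu_{u'}-\mu_u)\varphi_{(u,u')}.$$

Potential differences are orthogonal to circulations, so $g(x)-g'(x)=\varphi_{\varepsilon'}-\varphi_\varepsilon=\ell(x)$. These formulas imply (11). With Lemma 17 they also give $g\ge\ell$ on $F$.

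By Observation 16, $g+\lambda\theta\in\mathcal V(P_I)$ for large $\lambda$. As $\theta$ vanishes at all points $x(\varphi)$, this function belongs to $\Phi$ and has the value $z_i/2$ at $x(\varphi^i)$. Together with Lemma 15, this proves part 1.

For part 2 we make three changes.

- The node $0$ also receives cyclically paired cells. Gadgets with $w=0$ receive the element $\bar c_\Gamma$ and its cell like all other gadgets.
- Each diamond is extended to $M_0$ by a sixth point $h$. This point is paired with a new element, which forms a $U_{2,3}$ with a new cell at $0$. The heads of the arcs $u0$ and $v0$ belong to that cell.
- We add the equation $x_h=\varphi_{u0}+\varphi_{v0}$ to (8).

By (10), the new equation says that the six coordinates of the copy of $M_0$ sum to three. A three-point line through $h$ contains two side elements, so its rank inequality is not tight near $x(0)$. Hence Lemma 17 holds with $F=P_B$, with the same proof.

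Both directions above now apply without change. The circulation $\varphi^i$ has non-zero net inflow at only two cells, where the values are $1$ and $-1$. So $d^i=x(0)-x(\varphi^i)$ has entries in $\{0,\pm1\}$. □

Both $U_{1,3}$ and $U_{2,3}$ are minors of the diamond. Theorems 6 and 13 therefore give the dichotomy.

**Corollary 18.** *Let $\mathcal M_1,\mathcal M_2$ be classes of matroids that are closed under isomorphism, minors and direct sums, and that both contain $U_{1,2}$. Let $M_k$ range over the loopless members of $\mathcal M_k$.*

1. *If neither class contains the diamond, then (1) and (3)–(5) describe every $\hat P_I$. Otherwise the polytopes $P_I$ are strongly universal.*
2. *If neither class contains $M(K_4)$, $W^3$ or $Q_6$, then (2) and (3)–(5) describe every $\hat P_B$. Otherwise the polytopes $P_B$ are universal.*

In each part, the coefficient bound of Theorem 6 and Lemma 14 show that the two conclusions exclude each other. A minor-closed class without $U_{1,2}$ has only matroids made of loops and coloops. That case is a problem on a single matroid and is covered by [FFM17b].

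### 4.1 Branching Problems with One Quadratic Monomial

The two matroids of a branching problem come from the same digraph, so Theorem 13 does not apply directly. If $e$ and $f$ have the same head or are antiparallel, then $x_ex_f$ vanishes on all branchings. In the three other *positions*, the arcs are consecutive, have the same tail, or are node-disjoint. The example in [FFM17b] has consecutive arcs.

**Theorem 19.** *For each of the three positions of $e$ and $f$, the branching polytopes of complete digraphs are strongly universal.*

We use auxiliary digraphs, called *frames*. A frame $G$ has the nodes $\rho,s,t,t',v,v'$ and a set $\Pi$ of *inner nodes*. It contains

- the arcs $e=(t,v)$, $(t',v)$ and $(\rho,t')$,
- the arc $f=(v,s)$, $f=(t,s)$ or $f=(v',s)$, according to the position,
- the *default arcs* $(\rho,s)$ and $(v,p)$ for $p\in\Pi\cup\{t,t',v'\}$.

All further arcs lead from $\{\rho,s\}\cup\Pi$ to $\Pi\cup\{t,t'\}$.

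Let $P$ be the branching polytope of the complete digraph on the nodes other than $\rho$. Let $F$ be the face on which the arcs outside $G$ have value zero and the nodes without an arc from $\rho$ have in-degree one. Deleting $\rho$ identifies the spanning arborescences of $G$ with the vertices of $F$. The value of an arc $(\rho,p)$ is recovered as one minus the in-degree of $p$.

We need two properties of frames. First,

$$\text{if an arborescence contains }e\text{ and }f,\text{ then its }\rho\text{-}v\text{ path avoids }s, \tag{13}$$

because the path ends with $e$ and $s$ is a descendant of $t$.

Second, let $W$ be a $\rho$-$v$ path, possibly together with one more arc whose head is not on the path. Add the default arc of each node other than $\rho$ that $W$ does not enter. The result $R(W)$ is an arborescence, since the nodes off the path are leaves when the extra arc is absent. We write $W_0$ for the path $(\rho,t',v)$.

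*Proof (of Theorem 19).* Given an addition system as in Lemma 15, we take the inner nodes $o$ and $o'$, two inner nodes $p_i,p_i'$ for each variable, and an inner node $p_{ijk}$ for each equation $z_i+z_j=z_k$. We add the arc $(s,t)$ and the arcs $(\rho,p),(s,p),(p,t),(p,t')$ for all $p\in\Pi$. Between the inner nodes we add

- *horizontal* arcs $(p_i',o)$, $(p_1,o')$, $(p_{ijk},p_j)$,
- *vertical* arcs $(p_i,p_i')$, $(o',o)$, $(p_{ijk},p_k')$,
- *diagonal* arcs $(o,p_i)$, $(p_i',p_{ijk})$.

Let $\Phi$ be the face of all $g\in\mathcal V(P)$ with $g=x_ex_f$ at $R(W)$ for the following sets $W$:

- (a) $W_0$, and $W_0$ together with one arc that is horizontal, vertical, or one of $f,(s,o),(s,t),(p_1,t)$;
- (b) $(\rho,s,p,t',v)$ for $p\in\Pi$, and $(\rho,s,p,q,t',v)$ for each horizontal or diagonal arc $(p,q)$;
- (c) $(\rho,p,t,v)+f$ for $p\in\Pi$, and $(\rho,p,q,t,v)+f$ for each vertical or diagonal arc $(p,q)$;
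- (d) $(\rho,s,t,v)$ and $(\rho,o',t',v)$.

The product $x_ex_f$ is one in (c) and zero in the other cases. We show that the coefficient vectors $(a_{(p_i,t')})_{i\le N}$ arising from $\Phi$ form $\frac12Z$.

*Every member of $\Phi$ gives a solution.* Let $g=\beta-a^Tx\in\Phi$. Give each arc leaving $\rho$ the weight zero and each other arc its coefficient in $g$. An arborescence has exactly one arc into each node other than $\rho$. So we can add $\beta$ to the arcs entering $v$ and shift constants between the sets of arcs entering different nodes. This yields weights $\omega$ that vanish on the default arcs and satisfy

$$g(R)=\omega(R)\text{ for all arborescences }R,\qquad a_{(p,t')}=\omega(\rho,t')-\omega(p,t'). \tag{14}$$

Put $\xi_p=\omega(\rho,p)$ and $\eta_p=\omega(s,p)$ for $p\in\Pi$. By (a), each single arc listed there has weight zero. In particular $\eta_o=0$. Validity at $R(W_0+(s,p))$ gives $\eta_p\ge0$. Comparing the paths within (b) and within (c) gives

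$$\omega(p,q)=\eta_q-\eta_p\ \text{ on horizontal and diagonal arcs},$$
$$\omega(p,q)=\xi_q-\xi_p\ \text{ on vertical and diagonal arcs}.$$

Thus horizontal arcs preserve $\eta$, vertical arcs preserve $\xi$, and diagonal arcs preserve $\xi-\eta$. With $z_i=2\eta_{p_i}$ this forces the following values.

| node $p$ | $o$ | $o'$ | $p_i$ | $p_i'$ | $p_{ijk}$ |
|---|---|---|---|---|---|
| $2(\xi_p-\xi_o)$ | $0$ | $0$ | $z_i$ | $z_i$ | $z_k$ |
| $2\eta_p$ | $0$ | $z_1$ | $z_i$ | $0$ | $z_j$ |

The diagonal arc $(p_i',p_{ijk})$ now gives $z_i+z_j=z_k$.

The first path in (d) gives $\omega(e)=0$, so (c) yields $\xi_{p_1}=1$. The second path in (d), compared with (b), gives $\xi_{o'}=\eta_{o'}$, that is, $\xi_o=z_1/2$. Hence $1=\xi_{p_1}=z_1$, and $z\in Z$. Finally, comparing (b) with $W_0$ and using (14) gives $a_{(p_i,t')}=\eta_{p_i}=z_i/2$.

*Every solution gives a member of $\Phi$.* For $z\in Z$, put $\xi_o=\frac12$ and define $\xi$ and $\eta$ by the table. Then $0\le\eta_p\le\frac12\le\xi_p\le1$. For inner nodes $p,q$ set

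$$\omega(\rho,p)=\xi_p,\qquad\omega(p,t)=1-\xi_p,\qquad\omega(s,p)=\eta_p,\qquad\omega(p,t')=\tfrac12-\eta_p,$$

$$\omega(p,q)=\max\{0,\ \xi_q-\xi_p,\ \eta_q-\eta_p\},\qquad\omega(\rho,t')=\tfrac12,\qquad\omega(t',v)=-\tfrac12.$$

All other arcs have weight zero, so only $(t',v)$ has negative weight. The sets in (c) have weight one, and those in (a), (b) and (d) have weight zero.

To check $\omega(R)\ge x_ex_f$ for an arborescence $R$, we distinguish two cases.

1. $(t',v)\in R$. Then $e\notin R$. Extend $\eta$ by $\eta_\rho=\eta_s=\eta_t=0$ and $\eta_{t'}=\frac12$. Each arc of the $\rho$-$t'$ path weighs at least the increase of $\eta$ along it. So $\omega(R)\ge0$.
2. $e\in R$. Then all arcs of $R$ have non-negative weight. If also $f\in R$, then by (13) the $\rho$-$t$ path passes only through inner nodes. Using $\xi$ with $\xi_\rho=0$ and $\xi_t=1$ gives $\omega(R)\ge1$.

So $\omega$ defines an affine function that is valid on $F$ and has $a_{(p_i,t')}=z_i/2$. Observation 16 turns it into a member of $\Phi$. These coefficients do not change, because the constraints defining $F$ do not involve the arcs $(p_i,t')$. The frame has $O(L)$ nodes. □

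Frames also give a direct reduction for the separation problem.

**Theorem 20.** *For each of the three positions, the feasibility of a fractional directed two-commodity flow problem on a simple digraph with $k$ nodes reduces to one membership test for $\hat P$, where $P$ is the branching polytope of the complete digraph on $k+5$ nodes.*

*Proof.* Let the digraph $H$ have capacities $\kappa$, terminal pairs $(s_1,t_1)$ and $(s_2,t_2)$, and demands $d_1,d_2$. Scale these numbers so that their total is at most one. Form the frame whose inner nodes are those of $H$ and whose further arcs are the arcs of $H$ and $(\rho,s_1),(t_1,t),(s,s_2),(t_2,t')$.

Put $\bar y=d_1$ and let $\bar x$ have the value

- $\kappa$ on the arcs of $H$,
- $d_1$ on $(\rho,s_1),(t_1,t),e,f$, and $d_2$ on $(s,s_2),(t_2,t')$,
- $1-d_1$ on $(t',v)$, and $1-d_1-d_2$ on $(\rho,t')$.

The default arcs fill the in-degrees up to one, and arcs outside the frame have value zero. The point $(\bar x,\bar y)$, with $\rho$ deleted, lies in $\hat P$ exactly if it is a convex combination of arborescences of the frame.

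Suppose the flow problem is feasible, and decompose both flows into paths. Extend each path of the first commodity to $W=(\rho,s_1,\dots,t_1,t,v)+f$, and each path of the second to $W=(\rho,s,s_2,\dots,t_2,t',v)$. Give $R(W)$ the flow value of the path as its weight. For each arc $\alpha$ of $H$, give $R(W_0+\alpha)$ the unused capacity of $\alpha$ as its weight. Put the remaining weight on $R(W_0)$. This combination equals $(\bar x,\bar y)$.

Conversely, take any such combination. Since $\bar x_e=\bar x_f=\bar y$, each of its arborescences contains both $e$ and $f$ or neither. Those of the first kind have total weight $d_1$. By (13), each of them contains $(\rho,s_1)$ and an $s_1$-$t_1$ path in $H$. They use up the value of $(\rho,s_1)$.

Among the other arborescences, a total weight of at least $d_2$ avoids $(\rho,t')$. Each of these reaches $t'$ through $s$ and an $s_2$-$t_2$ path in $H$. The two sets of paths meet the demands and respect $\kappa$. □

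## 5 Future Work

We have classified the linearized matroid intersection polytopes with one quadratic monomial for classes closed under minors and direct sums. For the classes in Theorem 6, it would be useful to have a combinatorial separation algorithm that needs only independence oracles.

In the universal cases the parity inequalities are still valid. It is open how much of the gap of the standard linearization they close for branchings. One may also ask for a classification when the two matroids are coupled. For instance, spanning arborescences are covered by Theorem 6 when the underlying graph has no $K_4$ minor, and we do not know for which larger classes of graphs the coefficients remain polynomially bounded.

## Appendix

*Proof (of Lemma 10).* Let $B$ be a common basis and consider one of the two matroids. Its *fundamental graph* has the node set $E$ and an arc $(j,i)$ for each $j\notin B$ and $i\in C_j$. Connectivity and induced subgraphs refer to the underlying bipartite graph. Every induced subgraph is a fundamental graph of a minor.

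*Step 1: there is no induced domino and no induced cycle of length at least six.* The domino is the $2\times3$ grid. It corresponds to a basis $\{a,b,c\}$ with $C_j=\{a,c\}$, $C_k=\{b,c\}$ and $C_h=\{a,b,c\}$. This is a diamond with a sixth point on neither line, and hence an excluded minor.

An induced cycle of length $2k\ge6$ gives a minor with a basis $\{b_1,\dots,b_k\}$ and the circuits $\{b_i,j_i,b_{i+1}\}$, with indices modulo $k$. Exchange $b_k$ for $j_k$ in the basis. By strong circuit elimination, the new basis has

$$C_{b_k}=\{j_k,b_1\},\qquad C_{j_{k-1}}=\{b_{k-1},j_k,b_1\},$$

and the other fundamental circuits are unchanged. For $k=3$ the new fundamental graph is a domino. For $k>3$, deleting the nodes $b_k$ and $j_k$ leaves an induced cycle of length $2k-2$. Induction on $k$ gives a contradiction.

Call a set *saturated* if no arc leaves it. A *bond* of a component $V$ is a saturated set $\emptyset\ne T\subsetneq V$ such that $T$ and $V\setminus T$ are connected. Two bonds *cross* if they divide $V$ into four non-empty parts.

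*Step 2: no two bonds cross.* We use the following consequence of [BM86]. A connected bipartite graph with at least three nodes and without the induced subgraphs of Step 1 has a node of degree one or two nodes with the same neighborhood.

Take a smallest such graph, oriented from one color class to the other, that has two crossing bonds. Let $u'$ be a node of degree one with neighbor $u$, or let $u,u'$ have the same neighborhood. Both sides of each of the two bonds are connected and have at least two nodes.

Neither bond separates $u$ from $u'$. This is immediate if $u'$ has degree one. In the other case, suppose that a bond separates them. Each of the two nodes has a neighbor on its own side, which is also adjacent to the other node. This gives arcs across the cut in both directions, a contradiction.

Deleting $u'$ therefore keeps all sides connected and all four parts non-empty. This contradicts minimality.

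*Step 3: the choice of the constraints.* The upper bound on $x(T)$ in (2) is tight at $\chi^B$ exactly if $T$ is saturated. The lower bound is tight exactly if $E\setminus T$ is saturated.

In each component $V$ fix a node, and choose both bounds on $x(V)$. For each bond $T$ of $V$, choose the upper bound on $x(T)$ if $T$ avoids the fixed node, and the lower bound on $x(V\setminus T)$ otherwise. These constraints are tight. By Step 2 their sets form a laminar family. The cone generated by their rows contains $\pm\chi^V$ for all components $V$ and $\chi^T$ for all bonds $T$.

Every saturated set is a disjoint union of connected saturated sets. Let $T\subseteq V$ be non-empty, connected and saturated, and let $U_1,\dots,U_k$ be the components of $V\setminus T$. Each $V\setminus U_i$ is a bond, and

$$\chi^T=\sum_{i=1}^k\chi^{V\setminus U_i}-(k-1)\chi^V.$$

So the cone contains $\chi^T$ and $\chi^T-\chi^E$ for every saturated set $T$. These are the rows of all tight constraints. The same combinations hold for the slacks, as all of them vanish at $\chi^B$. We apply this to both matroids, and Theorem 1 gives total unimodularity. □

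*Proof (of Lemma 15).* Introduce $q_0=1$, and replace each bound $q_j\le1$ by $q_j+\bar q_j=q_0$ with $\bar q_j\ge0$. Write each non-trivial equation as an equality of two linear forms with non-negative integral coefficients. Let $2^K$ be the smallest power of two that is at least the coefficient sum of every form. Then $K=O(L)$.

We use the numbers $2^{-K}q_j$ and $2^{-K}\bar q_j$ as variables. A sequence of $K$ doublings leads from $2^{-K}q_0$ to $z_1=1$. Each form is evaluated by doublings and additions according to the binary digits of its coefficients, with a new variable for each intermediate result. The equation $z+z=z$ provides a zero, and adding zero expresses the equality of two variables.

This takes $O(L)$ variables and equations. The non-negative solutions project onto $2^{-K}Q$. Each intermediate result is at most $2^{-K}$ times a coefficient sum, so all variables lie in $[0,1]$. □
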